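\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hO}{\widehat{\Omega}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\de}{de}

\title{Dual Samples for Causal Inference:\\ A Sharp Threshold in Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverting the covariance matrix of a linear Gaussian structural causal model gives a second such model, whose direct effects are the negative total effects of the first. Dual likelihood exploits this fact by treating the inverse sample covariance matrix as if it came from a sample of the second model. We determine when such a sample can actually be produced. Let $n_*=d+(m^{1/3}+d^{1/3})^3$ and fix $\epsilon>0$. A randomized polynomial-time algorithm turns $n\geq(1+\epsilon)n_*$ observations from a centered $d$-variate normal distribution with unknown covariance $\Sigma$ into $m$ independent normal observations with covariance $\Sigma^{-1}$. Its total variation error is exponentially small in $n$, uniformly in $\Sigma$. If $m$ and $d$ grow proportionally and $n\leq(1-\epsilon)n_*$, then the worst-case error of every method tends to one, even when the causal ordering is known and all error variances equal one. The closest earlier construction requires $n\gg d^3$. As a consequence, any procedure for direct effects that is valid in the dual model with $m$ observations gives a procedure for total effects with $(1+\epsilon)m+O_\epsilon(d)$ observations and the same error probabilities, up to an exponentially small term. The conversion needs no knowledge of the causal graph.
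\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} Primary 62D20, 62B15; secondary 62H22, 60B20.

\noindent\textbf{Keywords:} linear structural causal models, causal effects, dual likelihood, comparison of experiments, random matrices.

\section{Introduction}

In a linear causal model, the outcome of an intervention is described by a total effect, which is a sum of products of edge weights along directed paths. The edge weights themselves, the direct effects, are easier to handle. The direct effects on a given variable are the coefficients of a single linear regression, so the whole theory of the linear model applies to them. The difference is felt most when the graph is unknown and inference has to range over many candidate structures.

\citet{strieder:2021} and \citet{strieder:2023} obtained confidence regions for total effects under such structure uncertainty by inverting likelihood ratio tests. \citet{strieder:2024} then observed that passing from the covariance matrix $\Sigma$ to $\Sigma^{-1}$ turns total effects into direct effects. Combining this with the dual likelihood of \citet{kauermann:1996}, they derived asymptotic regions in closed form. They also proposed to use the correspondence more widely, to carry tools for direct effects over to total effects. The obstacle is that the correspondence relates parameters and not data. Dual likelihood uses the inverse sample covariance matrix $\hS^{-1}$ in place of a sample covariance matrix from $N(0,\Sigma^{-1})$. The former has an inverse Wishart distribution and the latter a Wishart distribution, so finite-sample and high-dimensional guarantees do not carry over. The closest general result that we know comes from average-case complexity. \citet[Section~9]{brennan:2020} show that the two distributions merge in total variation when the sample size $n$ and the dimension $d$ satisfy $n\gg d^3$, and they use this to reverse the sign of the spike in sparse principal component analysis.

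In this article, we show that the correspondence extends to the data at sample sizes linear in $d$. Put
\begin{equation}\label{eq:nstar}
 n_*(m,d):=d+\big(m^{1/3}+d^{1/3}\big)^3 .
\end{equation}
For fixed $\epsilon>0$, a sample of size $n\geq(1+\epsilon)n_*(m,d)$ from $N(0,\Sigma)$ can be converted into a sample of size $m$ from $N(0,\Sigma^{-1})$ with exponentially small error. When $m$ and $d$ grow proportionally, no conversion is possible from $(1-\epsilon)n_*(m,d)$ observations. For example, $d$ dual observations cost $(9+o(1))d$ original ones, while for $n\gg d$ only a vanishing fraction of the sample is lost. After fixing the setting (Section~\ref{sec:background}), we prove both statements in Section~\ref{sec:result}. The construction rests on two mutually repelling systems of particles, which stay apart above the threshold. In Section~\ref{sec:computation}, we show that it runs in polynomial time and draw consequences for causal inference. Section~\ref{sec:conclusion} discusses limitations, and Appendix~\ref{app} contains two arguments of a standard type.

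\section{Background}\label{sec:background}

This section recalls the duality between total and direct effects and formulates the problem of producing a dual sample.

\subsection{Causal Effects and the Dual Model}

Let $X=(X_1,\dots,X_d)$ follow the linear structural causal model (SCM)
\begin{equation}\label{eq:scm}
 X_j=\sum_{i\neq j}\beta_{j,i}X_i+\varepsilon_j,\qquad j=1,\dots,d,
\end{equation}
with independent errors $\varepsilon_j\sim N(0,\sigma_j^2)$, $\sigma_j^2>0$. The support of $B=[\beta_{j,i}]$ is a directed acyclic graph (DAG). The covariance matrix is $\Sigma=(I-B)^{-1}\diag(\sigma_j^2)(I-B)^{-T}$, and the total effect of $X_i$ on $X_j$ is $\mathcal C(i\to j)=((I-B)^{-1})_{j,i}$. If the error variances are equal, then $\Sigma$ identifies $B$ \citep{peters:2014}.

If $Y\sim N(0,\Sigma^{-1})$, then $(I-B)^{-T}Y$ has covariance matrix $\diag(\sigma_j^{-2})$. Hence
\begin{equation}\label{eq:dual}
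 Y_i=-\sum_{j\neq i}\mathcal C(i\to j)\,Y_j+\tilde\varepsilon_i,\qquad i=1,\dots,d,
\end{equation}
with independent $\tilde\varepsilon_i\sim N(0,\sigma_i^{-2})$. This is the observation behind Lemma~3.1 of \citet{strieder:2024}. We call \eqref{eq:dual} the \emph{dual model}. It is a linear SCM with the reverse causal ordering, and it preserves all equalities among error variances.

\subsection{Dual Samples via Comparison of Experiments}

We observe a matrix $\bX\in\R^{n\times d}$ with independent $N(0,\Sigma)$ rows and write $\hS=\bX^T\bX/n$. A \emph{dual sample} of size $m$ is a matrix $\bY\in\R^{m\times d}$ with independent $N(0,\Sigma^{-1})$ rows. It need not be independent of $\bX$. For a subset $\mathcal P$ of the positive definite cone $\mathrm{PD}(d)$, the best accuracy with which a dual sample can be produced is the deficiency \citep{lecam:1964}
\[
 \delta(n,m;\mathcal P):=\inf_K\sup_{\Sigma\in\mathcal P}
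 \mathrm{TV}\big(K N(0,\Sigma)^{\otimes n},\,N(0,\Sigma^{-1})^{\otimes m}\big).
\]
Here $K$ ranges over all Markov kernels and $\mathrm{TV}\in[0,1]$ is the total variation distance. \citet{axelrod:2024} study the analogous problem without inversion. \citet{eldan:2015} shows that estimating even one entry of $\Sigma^{-1}$ requires a number of observations of order $d$.

We write $\|\cdot\|$ for the operator norm and $W_d(k,\Psi)$ for the Wishart distribution with $k$ degrees of freedom and scale $\Psi$. The following facts are classical.
\begin{itemize}
\item[(F1)] For $k\geq l$, all singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt l+s$ of $\sqrt k$, with probability at least $1-2e^{-s^2/2}$ \citep[Theorem~II.13]{davidson:2001}.
\item[(F2)] Let $L\geq m+d$, let $\mathbf G$ be a standard Gaussian $m\times L$ matrix, and let $\mathbf G_1$ consist of its first $d$ columns. Then $V=\mathbf G\mathbf G^T\sim W_m(L,I)$ is independent of $V^{-1/2}\mathbf G_1$. The latter has density proportional to $\det(I-y^Ty)^{(L-m-d-1)/2}$ on $\{\|y\|<1\}$ \citep[Chapter~7]{eaton:1989}.
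\item[(F3)] Let $p=\min(m,d)$ and $q=\max(m,d)$. Under the singular value decomposition, Lebesgue measure on $\R^{m\times d}$ is proportional to the product of uniform measures for the singular vectors and the measure $\prod_i x_i^{(q-p-1)/2}\prod_{i<j}|x_i-x_j|\,dx$ for the squared singular values $x_1,\dots,x_p$.
\end{itemize}

\section{Sampling from the Dual Model}\label{sec:result}

Let $\mathcal M_1(d)$ be the set of matrices $(I-B)^{-1}(I-B)^{-T}$ with $B$ strictly lower triangular. It describes the linear SCMs with a known causal ordering and unit error variances. Running times refer to real arithmetic with access to uniform and normal random numbers. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$, and let $n_*$ be given by \eqref{eq:nstar}.
\begin{itemize}
\item[a)] There are constants $c,C>0$ and a randomized algorithm with running time polynomial in $n$, all depending only on $\epsilon$, with the following property. Whenever $n\geq(1+\epsilon)n_*(m,d)$ and $\Sigma\in\mathrm{PD}(d)$, the algorithm maps $\bX$ to a matrix $\bY$ whose distribution is within total variation distance $Ce^{-cn}$ of $N(0,\Sigma^{-1})^{\otimes m}$.
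\item[b)] If $d\to\infty$, the ratio $m/d$ stays in a compact subset of $(0,\infty)$, and $n\leq(1-\epsilon)n_*(m,d)$, then $\delta(n,m;\mathcal M_1(d))\to1$.
\end{itemize}
\end{theorem}

Both parts are governed by one rational function. Suppose that $m/n\to\mu>0$ and $d/n\to\gamma\in(0,1)$, and define
\begin{equation}\label{eq:f}
 \kappa:=1-\gamma,\qquad \Delta:=\kappa-\mu-\gamma,\qquad u_0:=(\kappa\mu\gamma)^{1/3},\qquad
 f(u):=\frac{(u+\mu)(u+\gamma)(\kappa-u)}{u}.
\end{equation}
Since $f'(u)=\Delta-2u-u_0^3/u^2$, we have
\begin{equation}\label{eq:eta}
 \eta:=\max_{u>0}f'(u)=f'(u_0)=\Delta-3u_0 .
\end{equation}
Apply the identity $x^3+y^3+z^3-3xyz=\frac12(x+y+z)\big((x-y)^2+(y-z)^2+(z-x)^2\big)$ to $(\kappa^{1/3},-\mu^{1/3},-\gamma^{1/3})$. It shows that $\eta$ has the sign of $\kappa^{1/3}-\mu^{1/3}-\gamma^{1/3}$, which is the sign of $1-n_*(\mu,\gamma)$. We construct a dual sample for $\eta>0$ in Sections~\ref{sec:construction}--\ref{sec:separation}, and we rule one out for $\eta<0$ in Section~\ref{sec:converse}.

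\subsection{Construction of the Dual Sample}\label{sec:construction}

We are free to enlarge $m$ and $d$. Surplus rows of a dual sample can be discarded. Moreover, we can append independent standard normal coordinates to the data, and the first $d$ columns of a dual sample for $\diag(\Sigma,I)$ form a dual sample for $\Sigma$. The function $n_*$ is continuous and homogeneous of degree one. The compact set $\{(x,y)\in[0,\infty)^2:n_*(x,y)\leq1/(1+\epsilon)\}$ is therefore covered by finitely many boxes $[0,\mu)\times[0,\gamma)$ with $\mu\neq\gamma$ and $n_*(\mu,\gamma)<1$. For part a), it thus suffices to fix one such pair and take $m=\lceil\mu n\rceil$ and $d=\lceil\gamma n\rceil$. We may assume that $n$ is large, since bounded $n$ is covered by the constant $C$. Note that $0<\eta<1$ and $\gamma<1/2$.

Let $p$ and $q$ be as in (F3), and set
\[
 N:=n+m,\quad \ell:=\frac{32}{\eta},\quad M:=\Big\lceil\frac{(\ell-\mu-\gamma)n}{2}\Big\rceil,\quad L:=2M+m+d+1,\quad t:=\frac{f(u_0)}{u_0+\ell}.
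\]
We have $u_0<\kappa$ and $\mu\gamma/u_0=u_0^2/\kappa<u_0$. Hence $0<f(u_0)\leq(2u_0+\mu+\gamma)\kappa<1$, and so
\begin{equation}\label{eq:t}
 0<t<\eta/32 .
\end{equation}
For $x\in(0,\infty)^p$ and $\lambda\in(0,\infty)^M$, define
\begin{align*}
 h(x,\lambda)&:=\prod_{i=1}^p\prod_{k=1}^M(\lambda_k-x_i)\;\prod_{k<l}(\lambda_k-\lambda_l)^4\;\prod_{k=1}^M\lambda_k^{N-p}e^{-\lambda_k},\\
 w(x,\lambda)&:=h(x,\lambda)\prod_{i=1}^p x_i^{(q-p-1)/2}\prod_{i<j}|x_i-x_j| .
\end{align*}
These functions change sign, but they are nonnegative on the set
\[
 \mathcal D:=\{(x,\lambda):x_i<nt<\lambda_k<n^2\text{ for all }i,k\}.
\]
The algorithm has three steps, of which only the last uses the data.
\begin{enumerate}
\item Draw $(x,\lambda)$ from the density proportional to $w$ on $\mathcal D$.
\item Independently draw $V\sim W_m(L,I)$ and uniformly distributed matrices $O_1\in\R^{m\times p}$ and $O_2\in\R^{d\times p}$ with orthonormal columns. Put $Z:=O_1\diag(\sqrt{x_i})O_2^T$.
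\item Return $\bY:=V^{1/2}Z(n\hS)^{-1/2}$.
\end{enumerate}

The analysis compares this procedure with a signed version that is exact. Signed kernels were used to build reductions by \citet{lou:2024}, for location families. Here the main task is to control the negative part in growing dimension.

\begin{proof}[Proof of Theorem~\ref{thm:main}a)]
We use Lemmas~\ref{lem:identity} and~\ref{lem:separation} below. The running time is treated in Section~\ref{sec:sampling}.

Write $n\hS=\Sigma^{1/2}W\Sigma^{1/2}$ with $W\sim W_d(n,I)$. Then $(n\hS)^{-1/2}=OW^{-1/2}\Sigma^{-1/2}$ for an orthogonal matrix $O$ determined by $W$ and $\Sigma$. The law of $Z$ is invariant under right multiplication by orthogonal matrices, so $\bY$ has the law of $V^{1/2}ZW^{-1/2}\Sigma^{-1/2}$. Let $P$ be the law of $ZW^{-1/2}$, and let $Q$ have density proportional to $\det(I-y^Ty)^M$ on $\{\|y\|<1\}$. By (F2), it suffices to show that $\mathrm{TV}(P,Q)$ is exponentially small. In particular, $\Sigma$ plays no further role.

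For $z\in\R^{m\times d}$ with squared singular values $x$, let
\[
 F(z):=\int_{(0,\infty)^M} h(x,\lambda)\,d\lambda,\qquad F_+(z):=\int_{(0,\infty)^M} h(x,\lambda)\mathbf 1_{\mathcal D}(x,\lambda)\,d\lambda .
\]
By (F3), $Z$ has density $F_+/J$, where $J:=\int F_+(z)\,dz$. Define the operator
\[
 (\mathcal Kg)(y):=\E\big[g(yW^{1/2})\det(W)^{m/2}\big].
\]
A change of variables shows that $P$ has density $\mathcal KF_+/J$. By Lemma~\ref{lem:identity}, there is a number $\theta>0$ such that $\mathcal KF/J$ is the density of $\theta Q$ on the set $\mathcal B:=\{y:\|y\|^2\leq\eta/2\}$. Reversing the change of variables gives
\begin{equation}\label{eq:L1}
 |P-\theta Q|(\mathcal B)\leq\frac1J\int|F(z)-F_+(z)|\,\Pr\big(zW^{-1/2}\in\mathcal B\big)\,dz .
\end{equation}
If $zW^{-1/2}\in\mathcal B$, then $o_i^TWo_i\geq2x_i/\eta$ for the right singular vectors $o_1,\dots,o_p$ of $z$. These quadratic forms are independent $\chi^2_n$ variables, and $\Pr(\chi_n^2\geq s)\leq e^{n/2-s/4}$. Since $\eta<1$, the probability in \eqref{eq:L1} is at most $\prod_i e^{-(x_i-\eta n)_+/2}$.

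Let $\Pi$ be the probability measure on $(0,\infty)^{p+M}$ with density proportional to
\begin{equation}\label{eq:Pi}
 |w(x,\lambda)|\prod_{i=1}^p e^{-(x_i-\eta n)_+/2}.
\end{equation}
By \eqref{eq:t}, this function equals $w$ on $\mathcal D$. Hence (F3) bounds the right-hand side of \eqref{eq:L1} by $\Pi(\mathcal D^c)/\Pi(\mathcal D)$, which is exponentially small by Lemma~\ref{lem:separation}.

It remains to consider the complement of $\mathcal B$. By (F1) and $\gamma<1/2$, the smallest eigenvalue of $W$ is at least $n/16$ except with exponentially small probability. In that case, $\|ZW^{-1/2}\|^2\leq16t<\eta/2$. Similarly, in the notation of (F2), we have $\|\mathbf G_1\|^2\leq4n$ and $\|V^{-1}\|\leq2/L$ except with exponentially small probability, and $8n/L\leq\eta/4$. Thus $P(\mathcal B^c)$ and $Q(\mathcal B^c)$ are exponentially small. By \eqref{eq:L1}, the same then holds for $|\theta-1|$, and hence for $\mathrm{TV}(P,Q)$.
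\end{proof}

\subsection{An Exact Identity}

The exponents in $h$ are chosen so that averaging over $W$ removes all dependence on $n$.

\begin{lemma}\label{lem:identity}
The function $\mathcal KF(y)$ is a positive multiple of $\det(I-y^Ty)^M$.
\end{lemma}

\begin{proof}
We first identify $F$ as a hypergeometric function of matrix argument. This is a confluent case of an integral of \citet{kaneko:1993}, and it can be checked as follows. View $F$ as a symmetric polynomial in $x$, with partial derivatives $F_i$ and $F_{ii}$. The integral of $\sum_k\partial_{\lambda_k}\big(\lambda_kh/(\lambda_k-x_i)\big)$ over $\lambda$ vanishes. Expanding the derivative and taking partial fractions gives, for every $i$,
\[
 2x_iF_{ii}+(N-p+1-x_i)F_i+\sum_{j\neq i}\frac{x_iF_i-x_jF_j}{x_i-x_j}+MF=0 .
\]
In the variables $x_i/2$, this system characterizes the multiples of ${}_1F_1(-M;N/2;\cdot)$ among symmetric functions analytic at zero \citep[Theorem~7.5.6]{muirhead:1982}. Therefore
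\[
 F(z)=F(0)\sum_\pi\frac{(-M)_\pi}{(N/2)_\pi}\,\frac{C_\pi(z^Tz/2)}{|\pi|!},\qquad F(0)>0 .
\]
The sum runs over the finitely many partitions $\pi$ with at most $p$ parts, each at most $M$. Here $C_\pi$ is the zonal polynomial, which depends only on the nonzero eigenvalues of its argument, and $(\cdot)_\pi$ is the generalized Pochhammer symbol.

Weighting the $W_d(n,I)$ density by $\det(W)^{m/2}$ gives a multiple of the $W_d(N,I)$ density. So $\mathcal KF(y)$ is a positive multiple of $\E F(y\widetilde W^{1/2})$ with $\widetilde W\sim W_d(N,I)$. The claim now follows from the formulas
\[
 \E\,C_\pi(y^Ty\widetilde W/2)=(N/2)_\pi\,C_\pi(y^Ty),\qquad
 \sum_\pi(-M)_\pi\frac{C_\pi(y^Ty)}{|\pi|!}=\det(I-y^Ty)^M,
\]
see \citet[Sections~7.2 and~7.3]{muirhead:1982}.
\end{proof}

\subsection{Separation above the Threshold}\label{sec:separation}

Under $\Pi$, the $x_i$ and the $\lambda_k$ are two families of repelling particles, and nothing in \eqref{eq:Pi} forbids them to mix. The condition $\eta>0$ keeps them apart.

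\begin{lemma}\label{lem:separation}
There is a constant $c>0$ such that $\Pi(\mathcal D^c)\leq e^{-cn}$ for all large $n$.
\end{lemma}

To prove this, we rescale the particles by $1/n$ and find their equilibrium distributions. Let $a:=\min(\mu,\gamma)$ and $b:=\max(\mu,\gamma)$. The two families have limiting sizes $g_1:=a$ and $g_2:=(\ell-a-b)/2$, relative to $n$. Their interaction exponents are $\alpha_{11}=\alpha_{12}=\alpha_{21}=1$ and $\alpha_{22}=4$. The logarithms of the one-particle weights in \eqref{eq:Pi}, divided by $n$, converge up to additive constants to
\[
 v_1(s):=\tfrac12(b-a)\log s-\tfrac12(s-\eta)_+,\qquad v_2(s):=(\kappa+b)\log s-s .
\]
The next lemma solves the resulting vector equilibrium problem, which is of the kind introduced by \citet{gonchar:1981}. Lemma~\ref{lem:separation} follows from it by a large deviation argument, given in Appendix~\ref{app:ld}.

\begin{lemma}\label{lem:equilibrium}
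There are intervals $I_1=[e_1,e_2]$ and $I_2=[e_3,e_4]$ with $0<e_1<e_2<t<e_3<e_4$, and measures $\rho_j$ on $I_j$ with mass $g_j$ and continuous density, such that for $j=1,2$ the function
\[
 \varphi_j(s):=v_j(s)+\sum_{k=1}^2\alpha_{jk}\int\log|s-s'|\,\rho_k(ds')
\]
attains its maximum over $(0,\infty)$ exactly on $I_j$.
\end{lemma}

\begin{proof}
\emph{Step 1: critical values.} The rational function $\xi(u):=f(u)/(u+\ell)$ has degree three and at most four critical points. It is positive exactly on the intervals $(-\infty,-\ell)$, $(-b,-a)$ and $(0,\kappa)$. It tends to $+\infty$ at both ends of the first interval, which therefore contains a local minimum $\zeta_4$. It vanishes at both ends of the second, which contains a local maximum $\zeta_1$. On the third, $\xi(0+)=\infty$ and $\xi(\kappa)=0$, while
\[
 \xi(u_0)=t,\qquad \xi'(u_0)=\frac{\eta-t}{u_0+\ell}>0 .
\]
So there are a local minimum $\zeta_2\in(0,u_0)$ and a local maximum $\zeta_3\in(u_0,\kappa)$. This accounts for all critical points. Put $e_j:=\xi(\zeta_j)>0$, so that $e_2<t<e_3$. Each value in $[e_2,e_3]$ is taken three times on $(0,\kappa)$, counting multiplicity, and hence nowhere else. It follows that $e_1<e_2$ and $e_3<e_4$.

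\emph{Step 2: the three inverse branches.} The equation $\xi(u)=s$ is a cubic in $u$ whose roots satisfy
\begin{equation}\label{eq:vieta}
 u_1+u_2+u_3=\Delta-s .
\end{equation}
For $s$ in the upper half-plane, the roots are distinct and not real. They define three holomorphic functions, which extend continuously to the real line and whose imaginary parts have constant sign. Near a simple real root, this sign is that of $\xi'$. We label the branches by $u_1(0)=-a$, $u_2(0)=-b$ and $u_3(0)=\kappa$. Then $u_2$ has positive imaginary part, while $u_1$ and $u_3$ have negative imaginary part.

For real $s<e_3$, the root in $(\zeta_3,\infty)$ is simple, so it is $u_3$ throughout. For $s\in(e_2,e_3)$, the sign of $\xi'$ identifies the root in $(0,\zeta_2)$ as $u_1$. This root stays simple for all $s>e_2$. For $s>e_4$, the sign of $\xi'$ gives $u_3<\zeta_4<u_2$. Altogether, the boundary values are arranged as follows:
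\[
\begin{array}{ll}
 s<e_1: & u_2<u_1<0<u_3,\\
 e_1<s<e_2: & u_1=\bar u_2,\quad u_3>\zeta_3,\\
 e_2<s<e_3: & 0<u_1<\zeta_2<u_2<\zeta_3<u_3,\\
 e_3<s<e_4: & u_3=\bar u_2,\quad 0<u_1<\zeta_2,\\
 e_4<s: & u_3<u_2<0<u_1<\zeta_2 .
\end{array}
\]

\emph{Step 3: the measures.} By reflection, $u_1$ is holomorphic off $I_1$ and $u_3$ is holomorphic off $I_2$. As $s\to\infty$, we have $u_1\to0$ and $u_2\to-\ell$, so that $u_3+s\to\Delta+\ell$ by \eqref{eq:vieta}. The functions
\[
 G_1(s):=\frac{u_1(s)+a}{s},\qquad G_2(s):=\frac{u_3(s)+s-\kappa}{2s}
\]
have removable singularities at zero and satisfy $sG_j(s)\to g_j$ at infinity. Cauchy's formula gives $G_j(s)=\int(s-s')^{-1}\rho_j(ds')$, where $\rho_j$ has the continuous density $-\pi^{-1}\operatorname{Im}G_j\geq0$ on $I_j$ and mass $g_j$.

\emph{Step 4: the potentials.} Since $G_j$ is continuous up to the real line, the logarithmic potential of $\rho_j$ has derivative $\operatorname{Re}G_j$ there. Using \eqref{eq:vieta}, we obtain for $s>0$, $s\neq\eta$,
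\[
 \varphi_1'(s)=\frac{\operatorname{Re}(u_1-u_2)}{2s}-\frac12\mathbf 1\{s>\eta\},\qquad
 \varphi_2'(s)=\frac{\operatorname{Re}(u_3-u_2)}{s}.
\]
Recall that $e_2<t<\eta$. By Step 2, $\varphi_1'$ is positive on $(0,e_1)$, zero on $I_1$, and negative on $(e_2,e_3)$. For $s\geq e_3$, we have $\operatorname{Re}u_2\geq(u_2+u_3)/2=(\Delta-s-u_1)/2$ and $u_1<u_0$. Hence
\[
 \frac{\operatorname{Re}(u_1-u_2)}{2s}\leq\frac{3u_1+s-\Delta}{4s}<\frac{s-\eta}{4s},
\]
and $\varphi_1'$ is negative there as well.

Likewise, $\operatorname{Re}(u_3-u_2)$ is positive on $(0,e_1]\cup[e_2,e_3)$, zero on $I_2$, and negative on $(e_4,\infty)$. On $I_1$, it equals
\[
 \tfrac12(3u_3+s-\Delta)=\tfrac12(3\kappa-\Delta)-s+3\int\frac{s}{s-s'}\,\rho_2(ds').
\]
This expression decreases in $s$ and is positive at $e_2$, so it is positive on all of $I_1$. Thus each $\varphi_j$ increases strictly to the left of $I_j$, is constant on $I_j$, and decreases strictly to the right.
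\end{proof}

\subsection{Impossibility below the Threshold}\label{sec:converse}

For part b), we show that a successful method has no freedom in choosing the limiting spectral moments of $\hS\,\bY^T\bY/n$. Their generating function must be the inverse function of $1/f$. For $\eta<0$, this function has a negative Taylor coefficient, whereas the moments are nonnegative.

Write $\tau(\cdot):=\tr(\cdot)/n$. We use the following resolvent identities, which are of the type studied by \citet{silverstein:1995}. A proof is in Appendix~\ref{app:resolvent}.

\begin{lemma}\label{lem:resolvent}
Let $W\sim W_d(k,I/n)$, where $d/n\to\gamma$ and $k/n\to\nu\in(0,\infty)$. There is a constant $c_0>0$ such that the following holds uniformly over deterministic matrices $D$ and $\Theta$ with $\|D\|\leq c_0$ and $\|\Theta\|\leq1$. Let $(A_0,A_1)=(I,-D)$, or let $\nu>\gamma$ and $(A_0,A_1)=(-D,I)$. Put $R:=(A_0+A_1W)^{-1}$ and $\omega:=\nu-\tau(A_1WR)$. Then
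\[
 \tau(\Theta WR)=\omega\,\tau(\Theta R)+o_P(1),\qquad
 \tau(\Theta R)=\tau\big(\Theta(A_0+\omega A_1)^{-1}\big)+o_P(1).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}b)]
The deficiency is nonincreasing in $n$, so we may assume that $\epsilon<1/2$ and $n=\lfloor(1-\epsilon)n_*(m,d)\rfloor$. Suppose that, along a subsequence, there are kernels with worst-case error at most $1-\epsilon_0$ for some $\epsilon_0>0$. Since $n_*\geq2d$, we may pass to a further subsequence with $m/n\to\mu>0$ and $d/n\to\gamma\in(0,1)$. Then $n_*(\mu,\gamma)>1$, that is, $\eta<0$.

\emph{Step 1: a prior.} Let $\Gamma$ be lower triangular, with deterministic diagonal entries $\Gamma_{kk}=\sqrt{(n-d+k)/n}$ and independent $N(0,1/n)$ entries below the diagonal. Put $\Omega:=\Gamma^T\Gamma$ and $\Sigma:=\Omega^{-1}$. With the known matrix $\Lambda=\diag(\Gamma_{kk})$, we have $\Lambda\Sigma\Lambda\in\mathcal M_1(d)$. After rescaling their input and output by $\Lambda$, the kernels therefore have error at most $1-\epsilon_0$ at every such $\Sigma$.

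Under the \emph{actual law}, $\bX$ is drawn given $\Omega$ and $\bY$ is the output of the kernel. Under the \emph{ideal law}, $\bY$ has independent $N(0,\Omega)$ rows given $\Omega$. An event concerning $(\Omega,\bY)$ whose ideal probability tends to one has actual probability at least $\epsilon_0-o(1)$.

Form $\widetilde\Gamma$ from $\Gamma$ by redrawing the diagonal independently, with $n\widetilde\Gamma_{kk}^2\sim\chi^2_{n-d+k}$. By Bartlett's decomposition, $W_0:=\widetilde\Gamma^T\widetilde\Gamma\sim W_d(n,I/n)$. Concentration of the diagonal entries gives $\|\Gamma-\widetilde\Gamma\|=o_P(1)$, and hence $\|\Omega-W_0\|=o_P(1)$. Let $T:=\bY^T\bY/n$. By (F1), there is a constant $C_0$ that bounds $\|\Omega\|$, $\|\Omega^{-1}\|$ and $\|\hS\|$, and under the ideal law also $\|T\|$, with probability tending to one. All computations below take place on the event that these bounds hold.

\emph{Step 2: the posterior.} Let $S:=I+\hS=HH^T$, with $H$ the lower triangular Cholesky factor. We claim that, under the actual law, there is a matrix $W_2\sim W_d(2n,I/n)$, independent of $(\bX,\bY)$, such that
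\begin{equation}\label{eq:posterior}
 \|H^T\Omega H-W_2\|=o_P(1).
\end{equation}
The determinant of $\Gamma$ is constant, and $\bY$ is independent of $\Gamma$ given $\bX$. So the conditional density of $\Gamma$ given $(\bX,\bY)$ is proportional to $\exp(-\frac n2\|\Gamma H\|_F^2)$. Hence the entries of $\Gamma H$ below the diagonal are independent $N(0,1/n)$ variables, independent of $(\bX,\bY)$. Redrawing the diagonal as in Step 1 gives \eqref{eq:posterior}, provided that
\begin{equation}\label{eq:diag}
 \max_k\big|\Gamma_{kk}^2H_{kk}^2-(2n-d+k)/n\big|=o_P(1).
\end{equation}
To see this, put $\widetilde\Sigma:=\widetilde\Gamma^{-1}\Gamma\hS\Gamma^T\widetilde\Gamma^{-T}$, and let $\widetilde H$ be the Cholesky factor of $I+\widetilde\Sigma$. Given $W_0$, the matrix $\widetilde\Sigma$ is distributed as the sample covariance of $n$ observations from $N(0,W_0^{-1})$. Conjugacy of the Wishart prior gives $\widetilde H^TW_0\widetilde H\sim W_d(2n,I/n)$, so that $n\widetilde\Gamma_{kk}^2\widetilde H_{kk}^2\sim\chi^2_{2n-d+k}$. Next, $\|\widetilde\Sigma-\hS\|=o_P(1)$, and $H_{kk}^2$ is the minimum of $y^TSy$ over vectors with $y_k=1$ and $y_{k+1}=\dots=y_d=0$. Therefore $H_{kk}/\widetilde H_{kk}\to1$ in probability, uniformly in $k$, and \eqref{eq:diag} follows.

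\emph{Step 3: two statistics under the ideal law.} Fix $u>0$, sufficiently small in terms of $\mu$, $\gamma$ and $C_0$, and define
\[
 r_1:=\frac{(1+\kappa)u}{\kappa},\qquad r_2:=\frac u\kappa,\qquad z_1:=\frac{r_1}{(\mu+u)(\gamma+u)},\qquad z_2:=\frac1{f(u)} .
\]
All four numbers are $O(u)$, and they satisfy
\begin{equation}\label{eq:relations}
 r_1-r_2=u,\qquad r_2=z_2(\mu+u)(\gamma+u)(1-r_2),\qquad z_1/z_2=1+\kappa-r_1 .
\end{equation}
With $A:=T(I+z_2T)^{-1}$ and $\Phi:=(\Omega-z_1A)^{-1}$, consider the following functions of $(\Omega,\bY)$:
\[
 U_1:=z_1\tau(A\Phi),\qquad U_2:=z_2\tau(A\Phi\Omega),\qquad U:=U_1-U_2 .
\]
Under the ideal law, $T=\Omega^{1/2}W_1\Omega^{1/2}$, where $W_1\sim W_d(m,I/n)$ is independent of $\Omega$. Put $D:=z_1I-z_2\Omega$ and $R:=(I-DW_1)^{-1}$. Then
\[
 A\Phi=T(\Omega+z_2\Omega T-z_1T)^{-1}=\Omega^{1/2}W_1R\,\Omega^{-1/2}.
\]
Consequently, $U_1=z_1\tau(W_1R)$, $U_2=z_2\tau(\Omega W_1R)$ and $U=\tau(DW_1R)=\tau(R)-d/n$. We apply Lemma~\ref{lem:resolvent} to $W_1$, conditionally on $\Omega$. Here $\omega=\mu+U$. With $R_0:=((1-\omega z_1)I+\omega z_2\Omega)^{-1}$, we find, up to terms $o_P(1)$,
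\[
 U_1=z_1\omega(\gamma+U),\qquad U_2=z_2\omega\,\tau(\Omega R_0),\qquad \tau(R_0)=\gamma+U .
\]
Applying the lemma to $W_0$, with scalar $D$, gives
\[
 \tau(\Omega R_0)=\big(1-z_2\omega\,\tau(\Omega R_0)\big)\tau(R_0)+o_P(1).
\]
The randomness of $\omega$ is harmless here. Both sides are Lipschitz in $\omega$, so it suffices to apply the lemma on finite grids of values. Altogether,
\[
 (U_1,U_2)=(\mu+U)(\gamma+U)\,\big(z_1,\;z_2(1-U_2)\big)+o_P(1).
\]
For small $u$, the pair $(U_1,U_2)$ lies in $[-1,1]^2$, and the map on the right has Lipschitz constant at most $1/2$ on this square. By \eqref{eq:relations}, it fixes $(r_1,r_2)$. Hence $(U_1,U_2)\to(r_1,r_2)$ in probability under the ideal law.

\emph{Step 4: the same statistics under the actual law.} We have $\Phi=H(H^T\Omega H-z_1H^TAH)^{-1}H^T$. Use \eqref{eq:posterior}, and apply the second case of Lemma~\ref{lem:resolvent} to $W_2$, conditionally on $(\bX,\bY)$, with $D=z_1H^TAH$. For $\Theta\in\{A,A^2\}$, this gives
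\[
 \tau(\Theta\Phi)=\tau\big(\Theta(\omega S^{-1}-z_1A)^{-1}\big)+o_P(1),\qquad \omega=1+\kappa-U_1+o_P(1).
\]
Consider the event on which $U_1=r_1+o(1)$. There $\omega=z_1/z_2+o_P(1)$ by \eqref{eq:relations}, so that $z_1\Phi$ may be replaced in these traces by $z_2(I-z_2SA)^{-1}S$. Since $\Phi\Omega=I+z_1\Phi A$, we obtain
\[
 U_1=z_2\tau\big(A(I-z_2SA)^{-1}S\big)+o_P(1),\qquad U_2=z_2\tau\big(A(I-z_2SA)^{-1}\big)+o_P(1).
\]
Moreover, $(I-z_2SA)(I+z_2T)=I-z_2\hS T$, so $A(I-z_2SA)^{-1}=T(I-z_2\hS T)^{-1}$. Subtracting the two equations yields
\begin{equation}\label{eq:moments}
 U=\sum_{j\geq1}\tau\big((\hS T)^j\big)\,f(u)^{-j}+o_P(1).
\end{equation}

\emph{Step 5: the contradiction.} Take a sequence of values of $u$ decreasing to zero. By Step 3, the relations $\|T\|\leq C_0$ and $(U_1,U_2)=(r_1,r_2)+o(1)$ hold for any finite number of these values with actual probability at least $\epsilon_0-o(1)$. By Step 4, there are then realizations in which the series in \eqref{eq:moments} equals $u+o(1)$ for each of them. Its $j$th coefficient lies in $[0,C_0^{2j}]$, because $\hS$ and $T$ are positive semidefinite. A diagonal argument gives a power series $\Psi(z)=\sum_{j\geq1}a_jz^j$ with $a_j\in[0,C_0^{2j}]$ and $\Psi(1/f(u))=u$ along the whole sequence. By the identity theorem, this equation holds for all $u$ near zero. In particular, $a_1=\kappa\mu\gamma>0$.

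By \eqref{eq:eta}, we have $f'\leq\eta<0$ on $(0,\kappa)$. So $1/f$ maps $[0,\kappa)$ onto $[0,\infty)$ with positive derivative, and its inverse continues $\Psi$ analytically along the whole positive axis. Pringsheim's theorem states that a power series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Hence $\Psi$ is entire, and $a_1z\leq\Psi(z)<\kappa$ for all $z>0$. This is impossible.
\end{proof}

\section{Computation and Inference with Dual Samples}\label{sec:computation}

We first complete the proof of Theorem~\ref{thm:main}a) by bounding the running time, and we then turn to total effects.

\subsection{Polynomial-Time Sampling}\label{sec:sampling}

Steps 2 and 3 of the algorithm only need normal random numbers and linear algebra. For Step 1, order each family of particles and pass to $y_i=\sqrt{x_i}$ and $y_k'=\sqrt{\lambda_k}$. The set $\mathcal D$ becomes the polytope
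\[
 0<y_1<\dots<y_p<\sqrt{nt}<y_1'<\dots<y_M'<n .
\]
Every difference of squares factors into two linear forms. The transformed density is thus $\exp(-\sum_k y_k'^2)$ times a product of linear forms that are positive on the polytope, with nonnegative exponents of total size $O(n^2)$. In particular, it is log-concave.

The polytope has dimension $O(n)$ and diameter $O(n^{3/2})$. For large $n$, it contains the ball of radius $1/n$ around the point at which each family is equally spaced in its range. On this ball, all the linear forms are at least $1/n$, so the log-density is within $O(n^3)$ of its maximum. Under these conditions, the hit-and-run chain started uniformly in the ball reaches total variation error $e^{-n}$ in a number of steps polynomial in $n$ \citep{lovasz:2006}. This error only changes the constants in Theorem~\ref{thm:main}a).

\subsection{Inference for Total Causal Effects}

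Total variation distance cannot increase when the same procedure is applied to two distributions. Theorem~\ref{thm:main}a) therefore gives the following transfer principle, with the constants $c$ and $C$ of that theorem.

\begin{corollary}\label{cor:transfer}
Let $n\geq(1+\epsilon)n_*(m,d)$. For every procedure $\mathcal A$ that takes $m$ observations, there is a randomized procedure $\mathcal A^*$ that takes $n$ observations and needs only polynomial additional time, with the following property. For every $\Sigma\in\mathrm{PD}(d)$, the output of $\mathcal A^*$ under $N(0,\Sigma)$ is within total variation distance $Ce^{-cn}$ of the output of $\mathcal A$ under $N(0,\Sigma^{-1})$.
\end{corollary}

Thus coverage, level, power and every risk with values in $[0,1]$ carry over up to $Ce^{-cn}$. By \eqref{eq:dual}, statements about direct effects in the dual model become statements about total effects in \eqref{eq:scm}. Since $\epsilon$ is arbitrary, Young's inequality shows that $(1+\epsilon)m+O_\epsilon(d)$ observations suffice. Inversion is an involution, so the transfer works in both directions. It therefore also carries lower bounds, including those for polynomial-time procedures.

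We give two examples. The first concerns structure uncertainty. Let $\bY$ be the output of the algorithm and $\hO:=\bY^T\bY/m$, and write $\hO_{k,l|A}:=\hO_{k,l}-\hO_{k,A}\hO_{A,A}^{-1}\hO_{A,l}$. Fix nodes $i\neq j$. For a complete DAG $G$ with descendant sets $\de(k)$, let $r_G:=\sum_k\hO_{k,k|\de(k)}$. If $j\in\de(i)$, put $A:=\de(i)\setminus\{j\}$ and
\[
 r_G(\psi):=\sum_{k\neq i}\hO_{k,k|\de(k)}+\hO_{i,i|A}+2\psi\,\hO_{i,j|A}+\psi^2\hO_{j,j|A}.
\]
Otherwise, put $r_G(0):=r_G$ and $r_G(\psi):=\infty$ for $\psi\neq0$. For independent variables $V_0\sim\chi^2_1$ and $V_k\sim\chi^2_{m-k+1}$, $k=1,\dots,d$, let $q_\alpha$ be the $(1-\alpha)$-quantile of
\begin{equation}\label{eq:pivot}
 \frac{V_0+V_1+\dots+V_d}{d\,(V_1\cdots V_d)^{1/d}} .
\end{equation}

\begin{corollary}\label{cor:effects}
Assume the linear SCM \eqref{eq:scm}, let $\alpha\in(0,1)$, and let $n\geq(1+\epsilon)n_*(m,d)$.
\begin{itemize}
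\item[a)] Suppose that the error variances are equal, the graph is unknown, and $m\geq d$. Then the set $\{\psi\in\R:\min_Gr_G(\psi)\leq q_\alpha\min_Gr_G\}$ contains $\mathcal C(i\to j)$ with probability at least $1-\alpha-Ce^{-cn}$.
\item[b)] Suppose that a causal ordering is known, the error variances are arbitrary, and $m\geq2d$. Apply the knockoff+ filter at level $\alpha$ to the regression of column $i$ of $\bY$ on the columns that follow $i$ in the ordering. Then the false discovery rate for the hypotheses $\mathcal C(i\to j)=0$ is at most $\alpha+Ce^{-cn}$.
\end{itemize}
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:transfer}, we may assume that $\bY$ is an exact sample from \eqref{eq:dual}.

For a), let $G$ be a complete DAG containing the true graph, let $\psi$ be the true effect, and let $\sigma^2$ be the common error variance. Regress each column on its descendants in $G$, starting from the sink. The scaled residual sums of squares $m\sigma^2\hO_{k,k|\de(k)}$ are independent and distributed as $V_1,\dots,V_d$. If $j\in\de(i)$, then fixing the coefficient of column $j$ at its true value $-\psi$ adds an independent $\chi^2_1$ variable. Every complete DAG satisfies $\prod_k\hO_{k,k|\de(k)}=\det\hO$, so $\min_{G'}r_{G'}\geq d(\det\hO)^{1/d}$. Thus $r_G(\psi)/\min_{G'}r_{G'}$ is stochastically bounded by \eqref{eq:pivot}.

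For b), condition on the later columns. By \eqref{eq:dual}, the regression is a Gaussian linear model with coefficients $-\mathcal C(i\to j)$. Its design has full rank and at least twice as many rows as columns. In such a model, knockoff+ has false discovery rate at most $\alpha$ \citep[Theorem~2]{barber:2015}.
\end{proof}

The set in a) is the closed-form region of \citet{strieder:2024}, computed from $\hO$ in place of $\hS^{-1}$ and with a finite-sample critical value. \citet{strieder:2023} obtain finite-sample coverage by a different route, using split likelihood ratios. Part b) applies with $m=2d$ as soon as $n\geq13d$, and it assumes neither sparsity nor any form of dependence among the outcomes.

Inversion also exchanges confounding and selection. For a unit vector $v$ and $\vartheta>0$, the distribution $N(0,I+\vartheta vv^T)$ arises from one hidden common cause. Its dual $N(0,I-\frac{\vartheta}{1+\vartheta}vv^T)$ is the law of a standard normal vector $X$ given that the common effect $\sqrt\vartheta\,v^TX+\varepsilon$ equals zero, with independent $\varepsilon\sim N(0,1)$. By Corollary~\ref{cor:transfer}, an algorithm that detects or recovers $v$ from $m$ observations of either model yields one for the other model with $(1+\epsilon)n_*(m,d)$ observations. This is the sign reversal of \citet{brennan:2020}, now at sample sizes linear in $d$.

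\section{Conclusion}\label{sec:conclusion}

For centered Gaussian data, the duality between total and direct effects extends from covariance matrices to samples. The conversion runs in polynomial time, does not estimate the causal graph, and has an error that is uniform in $\Sigma$. When $m$ and $d$ are proportional, it costs $d+(m^{1/3}+d^{1/3})^3$ observations to first order. Neither unlimited computation, nor equal error variances, nor a known causal ordering lowers this cost.

The threshold concerns a conversion that serves all procedures at once, and a particular inference problem may need fewer observations. We have proved the converse only for proportional $m$ and $d$, and we have not studied the critical window $n=(1+o(1))n_*$. The assumptions of a transferred procedure have to hold in the dual model. Sparsity of direct effects there, for instance, means sparsity of total effects in the original model. Finally, the transferred procedures are randomized, and the general-purpose sampler of Section~\ref{sec:sampling} has a running time bound of high degree. Since the matrix $V^{1/2}Z$ can be drawn before any data are seen, a sampler tailored to the two particle systems would be the natural next step towards practical use.

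\appendix
\section{Additional Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:separation}}\label{app:ld}

We adapt the arguments of \citet{benarous:1997} and \citet{benarous:2001} to two families of particles. Rescale all particles by $1/n$, and let $\mathcal O_j\subset(0,\infty)$ be an open neighborhood of $I_j$. Since $e_2<t<e_3$, it suffices to show that all particles of family $j$ lie in $\mathcal O_j$, except with exponentially small probability.

We work on the compact space $[0,\infty]$ with the kernel
\[
 \chi(s,s'):=\log\Big|\frac{s}{1+s}-\frac{s'}{1+s'}\Big|=\log\frac{|s-s'|}{(1+s)(1+s')}\leq0 .
\]
Up to normalization, the density of $\Pi$ has a factor $e^{\alpha_{jk}\chi(s,s')}$ for each unordered pair of particles from families $j$ and $k$, and a factor $e^{n\tilde v_{j,n}(s)}$ for each particle of family $j$. The functions $\tilde v_{j,n}$ have limits $\tilde v_j(s)=v_j(s)+\sum_k\alpha_{jk}g_k\log(1+s)$, with $|\tilde v_{j,n}-\tilde v_j|\leq o(1)(1+|\log s|)$. Since $b>a$, we also have $\tilde v_j(s)\leq C-c(s+|\log s|)$. Hence, for each fixed $T>0$,
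\begin{equation}\label{eq:trunc}
 \tilde v_{j,n}(s)+s/n\leq\max(\tilde v_j(s),-T)+o(1)\quad\text{uniformly in }s .
\end{equation}
After adding a constant to $\varphi_j$, we have $\varphi_j=\tilde v_j+\sum_k\alpha_{jk}\int\chi(\cdot,s')\rho_k(ds')$. This function equals $-\infty$ at $0$ and at $\infty$.

\emph{The energy has a unique maximizer.} For pairs $\nu=(\nu_1,\nu_2)$ of measures on $[0,\infty]$ with masses $g_1$ and $g_2$, let
\[
 \mathcal E(\nu):=\frac12\sum_{j,k}\alpha_{jk}\langle\nu_j,\nu_k\rangle+\sum_j\int\tilde v_j\,d\nu_j,\qquad
 \langle\nu_j,\nu_k\rangle:=\iint\chi\,d\nu_j\,d\nu_k .
\]
Truncating $\chi$ and $\tilde v_j$ from below at $-T$ gives weakly continuous functionals $\mathcal E_T$ that decrease to $\mathcal E$. So $\mathcal E$ is upper semicontinuous. If $\mathcal E(\nu)>-\infty$ and $\sigma_j:=\nu_j-\rho_j$, then
\[
 \mathcal E(\nu)-\mathcal E(\rho)=\sum_j\int\varphi_j\,d\sigma_j+\frac12\langle\sigma_1+\sigma_2,\sigma_1+\sigma_2\rangle+\frac32\langle\sigma_2,\sigma_2\rangle .
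\]
The first term is nonpositive by Lemma~\ref{lem:equilibrium}. The logarithmic kernel is strictly negative definite on compactly supported signed measures of mass zero and finite energy \citep[Lemma~I.1.8]{saff:1997}. Thus $\rho=(\rho_1,\rho_2)$ is the unique maximizer of $\mathcal E$.

\emph{The empirical measures concentrate.} Let $\nu^n$ be the pair of empirical measures, normalized to masses $g_1$ and $g_2$, and let $\mathcal N$ be an open neighborhood of $\rho$ in the weak topology. Apply Jensen's inequality with independent particles drawn from the bounded, compactly supported densities $\rho_j/g_j$. It bounds the normalizing constant from below by $\exp(n^2\mathcal E(\rho)-o(n^2))$. By \eqref{eq:trunc}, the unnormalized density is at most $\exp(n^2\mathcal E_T(\nu^n)+o(n^2))\prod e^{-s}$, where the product runs over all particles and integrates to one. The complement of $\mathcal N$ is compact, so $\sup_{\mathcal N^c}\mathcal E_T$ decreases to $\sup_{\mathcal N^c}\mathcal E<\mathcal E(\rho)$. Taking $T$ large gives $\Pi(\nu^n\notin\mathcal N)\leq e^{-cn^2}$ for some $c>0$ and all large $n$. The same holds if one particle is left out, since this changes $\nu^n$ by $O(1/n)$ in total variation.

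\emph{There are no outliers.} Fix one particle of family $j$, and condition on all others. Its conditional density is proportional to $e^{n\phi}$, where
\[
 \phi(s):=\tilde v_{j,n}(s)+\frac1n\sum_k\alpha_{jk}\sum_{s'}\chi(s,s')
\]
and the inner sum runs over the other particles of family $k$. Let $\varphi^*:=\max\varphi_j$. By Lemma~\ref{lem:equilibrium} and compactness, there are $T,c_1>0$ such that the version of $\varphi_j$ with $\chi$ and $\tilde v_j$ truncated at $-T$ is at most $\varphi^*-3c_1$ on $[0,\infty]\setminus\mathcal O_j$.

Suppose that the empirical measures of the other particles lie in a sufficiently small neighborhood $\mathcal N$ and that $n$ is large. Then \eqref{eq:trunc} gives $\phi(s)+s/n\leq\varphi^*-2c_1$ outside $\mathcal O_j$, and hence $\int_{\mathcal O_j^c}e^{n\phi}\leq e^{n(\varphi^*-2c_1)}$. On the other hand, the function $s'\mapsto\int_{I_j}\chi(s,s')\,ds$ is continuous on $[0,\infty]$. So the average of $\phi$ over $I_j$ is at least $\varphi^*-c_1$, and Jensen's inequality gives $\int e^{n\phi}\geq|I_j|e^{n(\varphi^*-c_1)}$. The particle therefore lies outside $\mathcal O_j$ with probability at most $|I_j|^{-1}e^{-c_1n}+e^{-cn^2}$. A union bound over the $O(n)$ particles completes the proof. \qed

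\subsection{Proof of Lemma~\ref{lem:resolvent}}\label{app:resolvent}

Write $W=\sum_{i=1}^k y_iy_i^T$ with independent $y_i\sim N(0,I/n)$, and let $R_i:=(A_0+A_1(W-y_iy_i^T))^{-1}$. If $c_0$ is small, then (F1) shows that $W$, $R$, all $R_i$ and all $y_i$ are bounded in norm by a constant, with probability tending to one. The identity $R_i-R=RA_1y_iy_i^TR_i$ gives $y_i^TR=(1-y_i^TRA_1y_i)\,y_i^TR_i$. Hence
\[
 \tau(\Theta WR)=\frac1n\sum_{i=1}^k(1-y_i^TRA_1y_i)\;y_i^TR_i\Theta y_i .
\]
The vector $y_i$ is independent of $R_i$, and $R_i-R$ has rank at most one. The exponential tail bound for Gaussian quadratic forms therefore gives $\max_i|y_i^TR_i\Theta y_i-\tau(\Theta R)|=o_P(1)$. The weights $1-y_i^TRA_1y_i$ are bounded, and their sum divided by $n$ is $\omega+o(1)$. This proves the first identity.

In the two cases, $\omega=\nu+O(c_0)$ and $\omega=\nu-d/n+O(c_0)$, respectively. With probability tending to one, $\omega$ thus lies in a fixed compact interval on which $s\mapsto(A_0+sA_1)^{-1}$ is bounded and Lipschitz. Using finite grids, we see that the first identity holds for the matrices $\Theta(A_0+sA_1)^{-1}A_1$ uniformly over $s$ in this interval. Taking $s=\omega$ gives
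\[
 \tau\big(\Theta(A_0+\omega A_1)^{-1}\big)=\tau\big(\Theta(A_0+\omega A_1)^{-1}(A_0+A_1W)R\big)=\tau(\Theta R)+o_P(1),
\]
which is the second identity. \qed

\end{document}
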